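\documentclass[a4paper,11pt,headings=small,abstract]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}_d}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\hat}{\widehat}
\allowdisplaybreaks
\title{Sampling the Posterior with Forward Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward gradient descent (FGD) trains a model with forward passes only, at the price of noisy updates. Existing theory bounds the size of this noise and reduces it by repeating each training sample. We ask which distribution the noise produces. In the linear model with $n$ observations and $d$ parameters, we show that the sign-based variant of FGD due to Dexheimer and Schmidt-Hieber, run with an explicit constant learning rate, samples the Student $t$ posterior. No further noise is injected, and neither the noise level nor a matrix is estimated. For covariate vectors of equal norm, the stationary mean and covariance are exactly those of the posterior, and the expected total variation distance is at most $C\kappa\log(n\kappa)/(n-d-2)$, with $\kappa$ the condition number. This covers $d$ proportional to $n$, where the normal approximation of the posterior fails. Repeated sampling works against this property: for non-spherical designs and large $n$, it is lost once the number of updates per sample is of order $\sqrt d$.
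\end{abstract}

\section{Introduction}

Forward gradient descent (FGD) \cite{baydin} replaces the gradient of the loss by a random direction, multiplied by the derivative of the loss in this direction. A directional derivative requires no backward pass. This makes FGD a candidate for how biological neural networks could learn, but it also makes the updates much noisier than those of stochastic gradient descent (SGD).

Suppose that we fit a linear model to $(X_1,Y_1),\ldots,(X_n,Y_n)\in\R^d\times\R$. In step $k$ we pick an index $I_k$, set $\theta_{k,0}=\theta_{k-1}$, compute
\begin{equation}\label{eq: alg}
\theta_{k,r}=\theta_{k,r-1}+\beta\big(Y_{I_k}-X_{I_k}^\top\theta_{k,r-1}\big)\|X_{I_k}\|\,
\phi\bigg(\frac{X_{I_k}^\top\xi_{k,r}}{\|X_{I_k}\|}\bigg)\xi_{k,r},\quad r=1,\ldots,\ell,
\end{equation}
and put $\theta_k=\theta_{k,\ell}$. Here $\beta$ is the learning rate and the $\xi_{k,r}$ are independent standard normal vectors. The choice $\phi(x)=x$ gives FGD($\ell$), and $\phi=\sign$ gives the adjusted method aFGD($\ell$), both in the form considered by Dexheimer and Schmidt-Hieber \cite{ds}. We omit $\ell$ if it equals one. For $I_k=k$ and decreasing learning rates, \cite{bos} bounds the mean squared error of FGD by $d^2\log(d)/n$, and \cite{ds} obtains the rate $d^2/((\ell\wedge d)n)$ for both choices of $\phi$. Hence $nd$ forward passes suffice for the minimax rate $d/n$. Related results are the central limit theorem for averaged zeroth-order methods in \cite{chenlai} and the mean-square stability analysis in \cite{song}.

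In these works the randomness of the directions is a source of error. We ask whether it carries statistical information: \emph{if the data are fixed and the algorithm keeps running, what do its fluctuations say about the unknown parameter?} It turns out that they reproduce the Bayesian posterior. The answer separates algorithms that have the same convergence rate. It singles out aFGD, and it singles out $\ell=1$.

The idea of reading a stochastic optimizer as a sampler goes back at least to \cite{welling,mandt}. Constant step size SGD has an Ornstein--Uhlenbeck scaling limit in fixed dimension \cite{negrea}, see \cite{wang,seo} for quantitative Gaussian approximations. Its stationary covariance does not in general have the shape of the posterior covariance, and \cite{mandt,negrea} correct this with a $d\times d$ preconditioner. Stochastic gradient Langevin dynamics \cite{welling} instead injects Gaussian noise. The subsampling noise then comes on top of the injected noise and causes a bias \cite{brosse,paulin}. The bias can be removed by purpose-built algorithms \cite{bierkens,chewi}. Our interest is in the learning rule \eqref{eq: alg} as it stands.

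Two earlier ideas are close to our argument. The first is to let the gradient decide only the sign of a symmetric increment, as in the Barker proposal \cite{barker} and its stochastic gradient version \cite{mauri}. In this way, \cite{mensch} removes the subsampling noise from the diagonal, though not from the remaining entries, of the second moment matrix of the increment. The second is the observation of \cite{woj}, see also \cite{mori}, that a gradient diffusion with isotropic noise of variance proportional to the loss has a power of the loss as invariant density. In \cite{woj} this diffusion is a toy model for SGD, whose noise is not isotropic. We show that aFGD does have this noise structure, and we control the resulting Markov chain in total variation without a dimension factor.

For covariate vectors of equal norm, our main contributions are:
\begin{itemize}
\item The stationary covariance of aFGD is an exact multiple of the inverse Gram matrix. A learning rate that depends only on $n$ and the common norm gives exactly the posterior mean and covariance.
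\item With this learning rate, the expected total variation distance to the posterior is of order $1/(n-d)$, up to the condition number and a logarithm. The exponent cannot be improved. We also give bounds for unequal norms and for arbitrary responses.
\item For FGD($\ell$) and aFGD($\ell$) we identify the distance to the posterior up to an error that vanishes as $n$ grows. The critical number of repetitions is $\sqrt d$, far below the choice $\ell=d$ that yields the minimax rate in \cite{ds}.
\end{itemize}
We are not aware of an earlier total variation guarantee for a single-sample gradient method without injected noise or preconditioning that holds for $d$ proportional to $n$.

Section \ref{sec: model} fixes the setting and computes the stationary moments. Section \ref{sec: tv} contains the main result, Section \ref{sec: rep} treats repeated sampling, and Section \ref{sec: conc} concludes. The longer proofs are in the appendix.

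\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, $\Id$ for the identity matrix, $\|\cdot\|$ for the Euclidean and the spectral norm, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_F$ for the entrywise scalar product and norm of matrices and tensors. The letter $C$ denotes universal constants that may change from line to line, and $Z\sim\cN(0,1)$. The quadratic Wasserstein distance is $\cW$ and the total variation distance is $\TV\in[0,1]$. Recall that $2\TV(\nu,\nu')$ is the supremum of $\int f\,d(\nu-\nu')$ over all smooth, compactly supported $f$ with $|f|\le1$. We call such $f$ \emph{test functions}. For positive definite $S$, Theorem 1.1 in \cite{dmr} states that
\begin{equation}\label{eq: dmr}
\tfrac1{100}\big(1\wedge\|S-\Id\|_F\big)\le\TV\big(\cN(0,S),\cN(0,\Id)\big)\le\tfrac32\big(1\wedge\|S-\Id\|_F\big).
\end{equation}

\section{Mathematical Model and Moments}\label{sec: model}

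The covariate vectors $X_1,\ldots,X_n$ are deterministic and non-zero, $\mathbf X$ is the matrix with rows $X_i^\top$, and $\Sigma=\mathbf X^\top\mathbf X/n$ is invertible with condition number $\kappa$. The substitution $(X_i,\theta,\beta)\to(\lambda X_i,\theta/\lambda,\beta/\lambda^2)$ leaves \eqref{eq: alg} unchanged, so we normalize
\[\tr(\Sigma)=\frac1n\sum_{i=1}^n\|X_i\|^2=1.\]
Without this normalization, all learning rates below have to be divided by $\tr(\Sigma)$. The spread of the norms is measured by
\[b=\max_{i}\|X_i\|^2,\qquad \underline b=\min_i\|X_i\|^2,\qquad v^2=\frac1n\sum_{i=1}^n\big(\|X_i\|^2-1\big)^2.\]
For equal norms, as with $\pm1$-valued or normalized inputs, $b=\underline b=1$ and $v=0$.

Let $e_i(\theta)=Y_i-X_i^\top\theta$ and $Q(\theta)=\sum_ie_i(\theta)^2$. Let $\hat\theta$ be the least squares estimator and assume $R=Q(\hat\theta)>0$. The leverages $H_i=X_i^\top(n\Sigma)^{-1}X_i$ satisfy $\|X_i\|^2/n\le H_i\le1$ and $\sum_iH_i=d$. In the Gaussian linear model
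\begin{equation}\label{eq: model}
Y_i=X_i^\top\theta_\star+\sigma\varepsilon_i,\qquad \varepsilon_1,\ldots,\varepsilon_n\ \text{iid}\ \cN(0,1),
\end{equation}
with $\theta_\star$ and $\sigma>0$ unknown, the standard noninformative prior $d\theta\,d\sigma/\sigma$ leads to the posterior
\[\Pi(d\theta)\propto Q(\theta)^{-n/2}\,d\theta .\]
This is a multivariate Student $t$ distribution \cite{box}, namely the law of
\begin{equation}\label{eq: mix}
\hat\theta+s\,(n\Sigma)^{-1/2}z,\qquad s=\sqrt R/\chi,
\end{equation}
for independent $z\sim\cN(0,\Id)$ and $\chi^2\sim\chi^2_{n-d}$. For $n>d+2$ its covariance is $R(n\Sigma)^{-1}/(n-d-2)$.

We run \eqref{eq: alg} from a deterministic $\theta_0$, with constant $\beta$ and with independent indices $I_k$ that are uniform on $[n]$. For fixed responses, $(\theta_k)$ is a Markov chain, whose transition kernel we denote by $P$. All laws of iterates are conditional on the responses. We write $\E_Y$ for the expectation over the responses under \eqref{eq: model}.

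\subsection{Moments}
Consider aFGD. If $u_i=X_i/\|X_i\|$ and $\eta=\sign(u_I^\top\xi)\xi$, the increment at $\theta$ is $D=\beta e_I(\theta)\|X_I\|\eta$. As noted in \cite{ds}, $\E[\eta\mid I]=\sqrt{2/\pi}\,u_I$. In the second moment the sign disappears, since $\eta\eta^\top=\xi\xi^\top$. Writing $\beta=\sqrt{8/\pi}/m$, we obtain
\begin{equation}\label{eq: moments}
\E[D]=\frac{m\beta^2}{2}\,\Sigma(\hat\theta-\theta),\qquad
\E[DD^\top]=\frac{\beta^2}{n}\sum_{i=1}^n\|X_i\|^2e_i(\theta)^2\;\Id .
\end{equation}
The second moment includes the randomness of the index and is nevertheless exactly isotropic.

\begin{theorem}\label{thm: moments}
Let $\beta=\sqrt{8/\pi}/m$ with $m>bd$. For any responses, aFGD has a unique stationary distribution $\mu$. Its mean is $\hat\theta$ and its covariance is
\[\frac{\sum_{i}\|X_i\|^2e_i(\hat\theta)^2}{m-\sum_i\|X_i\|^2H_i}\,(n\Sigma)^{-1}.\]
\end{theorem}

\begin{proof}
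If two copies of the chain use the same $(I,\xi)$, their difference $\delta$ is mapped to $\delta'=\delta-\beta(X_I^\top\delta)\|X_I\|\eta$, and $\E\|\delta'\|^2\le\|\delta\|^2-\beta^2(m-bd)\,\delta^\top\Sigma\delta$. Thus, for laws $\nu,\nu'$ with finite second moments,
\begin{equation}\label{eq: contr}
\cW(\nu P,\nu'P)^2\le(1-\rho)\,\cW(\nu,\nu')^2,
\end{equation}
where $\rho=\beta^2(m-bd)\lambda_{\min}(\Sigma)$. Banach's fixed point theorem gives a stationary law $\mu$ with finite second moment. It attracts every point mass and is therefore the only stationary law. By \eqref{eq: moments}, its mean is $\hat\theta$ and its covariance $S$ solves
\[\frac m2(\Sigma S+S\Sigma)=\frac tn\,\Id,\qquad t=\sum_i\|X_i\|^2\big(e_i(\hat\theta)^2+X_i^\top SX_i\big).\]
The first equation has the unique solution $S=(t/m)(n\Sigma)^{-1}$. Inserting it into the second one determines $t$.
\end{proof}

For $m=n>bd$, the stationary covariance is an unbiased estimator of $\operatorname{Cov}(\hat\theta)=\sigma^2(n\Sigma)^{-1}$, because $\E_Y[e_i(\hat\theta)^2]=\sigma^2(1-H_i)$. For equal norms, $n>d+2$ and
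\[\beta_\star=\frac{\sqrt{8/\pi}}{n-2},\]
the first two moments of $\mu$ and $\Pi$ coincide. There is no discretization error in these statements, whatever the condition number. We now compare the distributions themselves.

\section{Distance to the posterior}\label{sec: tv}

Our main result is nonasymptotic in $n$, $d$ and the number of steps. It is proved in Appendix \ref{app: main}.

\begin{theorem}\label{thm: main}
Let $n\ge bd+3$ and run aFGD with learning rate $\beta_\star$. Set $N=n\kappa/\underline b$ and, for a sufficiently large universal constant $C$,
\[k_0=\frac{C\kappa\,dn^2}{n-2-bd}\log\Big(\frac{NQ(\theta_0)}{R}\Big),\qquad
\mathcal D=\sup_{k\ge k_0}\TV\big(\operatorname{Law}(\theta_k),\Pi\big).\]
Then $\TV(\mu,\Pi)\le\mathcal D$, and the following holds.
\begin{enumerate}[(i)]
\item Under \eqref{eq: model}, for all $\theta_\star$ and $\sigma$,
\[\E_Y[\mathcal D]\le C\kappa\log(N)\,\frac{b+v\sqrt{nd}}{n-2-bd}.\]
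\item If the norms are equal, then for any responses,
\[\mathcal D\le C\kappa\log(N)\,\frac{q_6\sqrt n\,\|\Sigma\|_F}{n-2-d},\qquad\text{where}\quad q_6=\frac1n\sum_{i=1}^n\frac{e_i(\hat\theta)^6}{(R/n)^3}.\]
\item If $d=1$ and $X_1=\dots=X_n=1$, then $\liminf_{n\to\infty}n\,\E_Y[\TV(\mu,\Pi)]>0$.
\end{enumerate}
\end{theorem}

For equal norms, part (i) reads
\begin{equation}\label{eq: headline}
\E_Y[\mathcal D]\le\frac{C\kappa\log(n\kappa)}{n-d-2}.
\end{equation}
By part (iii), the power of $n$ in this bound is optimal. If $n\ge2d+4$, then $k_0$ is of order $\kappa nd$ up to the logarithm. In \cite{ds}, $nd$ forward passes give a rate-optimal point estimate. For well-conditioned designs, about the same number of passes in random order therefore gives a draw from the posterior.

The bound is finer than a normal approximation. Let $\hat\sigma^2=R/(n-d)$ and let $d/n$ tend to a limit in $(0,1)$. The statistic $\|\mathbf X(\theta-\hat\theta)\|^2/(d\hat\sigma^2)$ has the law $F_{d,n-d}$ under $\Pi$ and the law $\chi^2_d/d$ under $\cN(\hat\theta,\hat\sigma^2(n\Sigma)^{-1})$. These laws are asymptotically normal with variances $2/d+2/(n-d)$ and $2/d$. The normal approximation thus stays at a positive distance from $\Pi$, while for bounded $\kappa$ the distance of aFGD is $O(\log(n)/n)$. In other words, aFGD also reproduces the uncertainty about $\sigma$, although $\sigma$ appears nowhere in the algorithm.

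Neither Gaussian errors nor exactly equal norms are essential. Let $\kappa$ and $b$ be bounded and $n\ge2bd+4$. Since $\|\Sigma\|_F^2\le\kappa/d$, part (ii) gives the order $q_6\log(n)/\sqrt{nd}$ without any model for the responses. If $v$ is of order $d^{-1/2}$, the typical size for covariate vectors with iid bounded entries, part (i) gives the order $\log(N)/\sqrt n$.

Finally, the theorem yields confidence intervals from forward passes alone. Under \eqref{eq: model}, let $\theta^{(1)},\ldots,\theta^{(J)}$ be independent draws from $\Pi$. By \eqref{eq: mix}, the vectors $(\theta^{(j)}-\hat\theta)/\sqrt R$ and $(\theta_\star-\hat\theta)/\sqrt R$ are iid. For $x\ne0$, the rank of $x^\top\theta_\star$ among the $J+1$ predictions is therefore uniform. If the $\theta^{(j)}$ are instead the outputs of independent runs of aFGD with at least $k_0$ steps, it follows that
\[\Big|\,\mathbb P\Big(\min_jx^\top\theta^{(j)}\le x^\top\theta_\star\le\max_jx^\top\theta^{(j)}\Big)-\frac{J-1}{J+1}\Big|\le J\,\E_Y[\mathcal D].\]
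Up to this error, the range of $39$ runs is a $95\%$ confidence interval.

\section{Repeated sampling}\label{sec: rep}

We now allow both choices of $\phi$ and $\ell\ge1$, for equal norms. With $c_\phi=\E[Z\phi(Z)]$, the sum of $\ell$ independent copies of $\phi(X_i^\top\xi)\xi$ has mean $\ell c_\phi X_i$ and second moment matrix $\ell(\Id+\omega X_iX_i^\top)$, where
\begin{equation}\label{eq: omega}
\omega=\E[Z^2\phi(Z)^2]-1+(\ell-1)c_\phi^2=
\begin{cases}\ell+1,&\text{for FGD}(\ell),\\ 2(\ell-1)/\pi,&\text{for aFGD}(\ell).\end{cases}
\end{equation}
Only aFGD($1$) has $\omega=0$. The next result, proved in Appendix \ref{app: rep}, shows that $\omega$ determines the distance to the posterior.

\begin{theorem}\label{thm: rep}
For every $K_0\ge3$ there is a constant $K$ with the following property. Let the norms be equal, $\kappa\le K_0$, $\tau\in[1/K_0,K_0]$, $\ell\le d$ and $n\ge Kd^2\ell$. Then FGD($\ell$) and aFGD($\ell$) with learning rate $\beta=2c_\phi\tau/n$ have a unique stationary distribution $\mu$. With $\Gamma=\tau(n\Sigma)^{-1}(\Id+\omega\Sigma)$, both
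\[\E_Y\big[\TV\big(\mu,\cN(\hat\theta,\hat\sigma^2\Gamma)\big)\big]
\quad\text{and}\quad
\Big|\E_Y[\TV(\mu,\Pi)]-\TV\big(\cN(0,\tau(\Id+\omega\Sigma)),\cN(0,\Id)\big)\Big|\]
are bounded by $Kd\sqrt{\ell/n}\,\log n$.
\end{theorem}

Let $\gamma=\sqrt d\,\|\Sigma-\Id/d\|_F$ be the coefficient of variation of the eigenvalues of $\Sigma$. Then
\[\|\tau(\Id+\omega\Sigma)-\Id\|_F^2=d\big(\tau(1+\omega/d)-1\big)^2+\frac{\tau^2\omega^2\gamma^2}{d}.\]
The choice $\tau=(1+\omega/d)^{-1}\in[1/3,1]$ removes the first term, but no admissible $\tau$ removes the second. By \eqref{eq: dmr}, and up to the error in Theorem \ref{thm: rep}, the distance to the posterior for the best $\tau\in[1/K_0,K_0]$ is of the exact order
\[1\wedge\frac{\omega\gamma}{\sqrt d}.\]
Suppose that $\gamma$ is bounded away from zero. For fixed $d$ and $n\to\infty$, aFGD($1$) is the only one of these methods whose distance tends to zero. If $d\to\infty$ and $d^3\log^2(n)/n\to0$, the distance for the best $\tau$ tends to zero if and only if $\ell=o(\sqrt d)$. Thus the original FGD is also a posterior sampler in high dimension, whereas FGD($d$) and aFGD($d$) are not.

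A single prediction $x^\top\theta$ tolerates more repetitions. For $\tau=1$, the ratio of $x^\top\Gamma x$ and $x^\top(n\Sigma)^{-1}x$ lies in $[1,1+\omega\lambda_{\max}(\Sigma)]$. It is close to one as long as $\ell$ is small compared with the effective rank $\tr(\Sigma)/\lambda_{\max}(\Sigma)$, which is the number of repetitions at which the risk bound of \cite{ds} stops improving.

\section{Conclusion}\label{sec: conc}

The noise of adjusted forward gradient descent is isotropic, and for equal norms its variance is proportional to the training loss. In the linear model, the first property gives the stationary distribution the shape of the posterior and the second one gives it the right scale and accounts for the unknown noise level. Repeating a training sample moves the algorithm towards SGD and so trades this calibration for a smaller variance.

It has been proposed that synaptic fluctuations represent posterior uncertainty \cite{kappel}. Our results show that in the linear model this needs no separate source of noise. The perturbations that replace the backward pass already provide it.

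We do not know whether $\kappa$ and the logarithm can be removed from \eqref{eq: headline}, or whether the threshold $\sqrt d$ persists for $n$ proportional to $d$. Our proofs use that the updates are affine and that the indices are drawn with replacement. Nonlinear models and shuffled epochs remain open.

\appendix

\section{Proving Theorem \ref{thm: main}}\label{app: main}

We show that one step of aFGD moves $\Pi$ very little and multiply this error by a mixing time. For equal norms and bounded $\kappa$, the mixing time is about $nd$, so the one-step error has to be of order $1/(n^2d)$. This requires an expansion to the sixth order. The first lemma provides it with dimension-free constants and without derivatives of the test function in the bounds.

\begin{lemma}\label{lem: exp}
Let $z\sim\cN(0,\Id)$ and let $f$ be a test function.
\begin{enumerate}[(a)]
\item If $1\le j\le6$ and $T\colon\R^d\to(\R^d)^{\otimes j}$ is a polynomial of degree at most $j$, then
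\[\big|\E\langle T(z),\nabla^jf(z)\rangle\big|\le C\big(\E\|T(z)\|_F^2\big)^{1/2}.\]
\item Let $(a,h,U)\in\R\times\R^d\times\R^d$ be independent of $z$ and $w=a+h^\top z$. If $3\le p\le6$ and $\E\|wU\|^p<\infty$, then
\[\Big|\E f(z+wU)-\E f(z)-\sum_{j=1}^{p-1}\frac1{j!}\E\big\langle w^jU^{\otimes j},\nabla^jf(z)\big\rangle\Big|\le C\,\E\|wU\|^p.\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $f=\sum_qf_q$ be the Hermite expansion, with $f_q$ of degree $q$. Then $\nabla^jf_q$ is the component of degree $q-j$ of $\nabla^jf$, and $\E\|\nabla^jf_q\|_F^2=\frac{q!}{(q-j)!}\E f_q^2$. Only $j\le q\le2j$ contribute to the scalar product with $T$. Since $\sum_q\E f_q^2\le1$, the Cauchy--Schwarz inequality gives the claim.

(b) By conditioning, we may take $(a,h,U)$ deterministic. Put $\epsilon=(\E w^2)^{1/2}\|U\|$, so that $\epsilon^p\le\E\|wU\|^p$. As $w$ is normal, (a) bounds the $j$-th summand by $C\epsilon^j$. If $\epsilon>1/2$, the left-hand side is therefore at most $C\epsilon^p$. Otherwise $|h^\top U|\le\epsilon\le1/2$. For $t\in[0,1]$, the affine map $F_t(z)=z+t(a+h^\top z)U$ is then invertible and has derivative $(1+th^\top U)U$ in direction $U$. Hence $f\circ F_t$ is a test function and
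\[\frac{d^p}{dt^p}\E f(F_t(z))=(1+th^\top U)^{-p}\,\E\big\langle w^pU^{\otimes p},\nabla^p(f\circ F_t)(z)\big\rangle .\]
By (a), this is at most $C\epsilon^p$ in absolute value. Taylor's theorem in $t$ finishes the proof.
\end{proof}

\begin{proposition}\label{prop: one}
In the settings of Theorem \ref{thm: main} (i) and (ii), respectively,
\[\E_Y[\TV(\Pi P,\Pi)]\le C\Big(\frac{b\|\Sigma\|_F^2}{n^2}+\frac{v\|\Sigma\|_F}{n^{3/2}}\Big),
\qquad
\TV(\Pi P,\Pi)\le C\,\frac{q_6\|\Sigma\|\,\|\Sigma\|_F}{n^{3/2}}.\]
\end{proposition}

\begin{proof}
Write $\beta=\beta_\star\le C/n$. Represent $\theta\sim\Pi$ as in \eqref{eq: mix} and set $w_i=e_i(\theta)/s$. Given the responses and $s$, each $w_i$ is affine in $z$, and one step maps $z$ to $z+w_IU$ with $U=\beta\sqrt n\,\|X_I\|\Sigma^{1/2}\eta$. For a test function $f$, apply Lemma \ref{lem: exp} (b) with $p=6$ to $\tilde f(z)=f(\hat\theta+s(n\Sigma)^{-1/2}z)$ and then average over $s$.

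\emph{Orders one and two.} We evaluate these terms in the variable $\theta$. By \eqref{eq: moments} with $m=n-2$ and $\nabla Q=2n\Sigma(\theta-\hat\theta)$, their sum is
\[\frac{\beta^2}{2n}\int\Big(Q\,\Delta f-\frac{n-2}2\nabla Q^\top\nabla f\Big)d\Pi
+\frac{\beta^2}{2n}\int\sum_i\big(\|X_i\|^2-1\big)e_i^2\,\Delta f\,d\Pi,\]
with $\Delta$ the Laplacian. The first integral vanishes because, as in \cite{woj},
\begin{equation}\label{eq: div}
Q^{-n/2}\Big(Q\,\Delta f-\frac{n-2}2\nabla Q^\top\nabla f\Big)=\operatorname{div}\big(Q^{1-n/2}\nabla f\big).
\end{equation}
Since $s^2\Delta f=\langle n\Sigma,\nabla^2\tilde f\rangle$, the second term is $\frac12\E\langle T_2,\nabla^2\tilde f\rangle$ with
$T_2=\beta^2\sum_i(\|X_i\|^2-1)w_i^2\,\Sigma$.

\emph{Higher orders.} The term of order $j\in\{3,4,5\}$ is $\frac1{j!}\E\langle T_j,\nabla^j\tilde f\rangle$, where
\[T_j=\frac{(\beta\sqrt n)^j}{n}\sum_i\|X_i\|^jw_i^jM_{i,j},\qquad M_{i,j}=\E\big[(\Sigma^{1/2}\eta)^{\otimes j}\mid I=i\big].\]
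Let $\E_s,\E_z$ denote the expectations over $s$ and $z$. Lemma \ref{lem: exp} and $\E\|\Sigma^{1/2}\xi\|^6\le15$ give
\begin{equation}\label{eq: onestep}
\TV(\Pi P,\Pi)\le C\sum_{j=2}^5\E_s\big[(\E_z\|T_j\|_F^2)^{1/2}\big]+\frac C{n^4}\sum_i\|X_i\|^6\,\E_s\E_z[w_i^6].
\end{equation}
If $(\xi',\eta')$ is an independent copy of $(\xi,\eta)$ given $I=i$, then
$\|M_{i,j}\|_F^2=\E(\eta^\top\Sigma\eta')^j\le\E|\xi^\top\Sigma\xi'|^j\le C\|\Sigma\|_F^j$.
As $w_i$ is normal given $s$, and $\|\Sigma\|_F\le1$, the triangle inequality yields
\begin{equation}\label{eq: T45}
(\E_z\|T_j\|_F^2)^{1/2}\le\frac{C\|\Sigma\|_F^2}{n^{j/2}}\cdot\frac1n\sum_i\|X_i\|^j\,\E_z|w_i|^j,\qquad j=4,5.
\end{equation}
The third order needs a finer bound. Given $I=i$, the vector $\eta$ is the sum of $|Z|u_i$ and an independent standard normal vector in $u_i^\perp$. Thus $\E(y^\top\eta)^3=\sqrt{2/\pi}\,(3(u_i^\top y)\|y\|^2-(u_i^\top y)^3)$ for all $y$. With $a_i=\Sigma^{1/2}u_i$ and $\operatorname{Sym}$ the orthogonal projection onto symmetric tensors, this means
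\begin{equation}\label{eq: M3}
M_{i,3}=\sqrt{2/\pi}\,\operatorname{Sym}\big(a_i\otimes(3\Sigma-a_ia_i^\top)\big),\qquad\|3\Sigma-a_ia_i^\top\|_F\le4\|\Sigma\|_F.
\end{equation}

\emph{First bound.} Let $\hat e=(e_i(\hat\theta))_{i\in[n]}$. By \eqref{eq: mix},
\begin{equation}\label{eq: w}
(w_i)_{i\in[n]}=\chi\,\hat e/\|\hat e\|-\mathbf X(n\Sigma)^{-1/2}z.
\end{equation}
Under \eqref{eq: model}, $\hat e/\|\hat e\|$ is uniform on the unit sphere in the orthogonal complement of the column space of $\mathbf X$. The two terms in \eqref{eq: w} are thus independent standard normal vectors in complementary subspaces. Consequently, jointly over the responses, $s$ and $z$, the $w_i$ are \emph{exactly} iid $\cN(0,1)$. Using $\sum_i(\|X_i\|^2-1)=0$, \eqref{eq: M3} and $\sum_i\|X_i\|^2\|a_i\|^2=n\|\Sigma\|_F^2$, we find for the joint expectation
\[\E\|T_2\|_F^2=2\beta^4nv^2\|\Sigma\|_F^2,\qquad
\E\|T_3\|_F^2=15\beta^6n\sum_i\|X_i\|^6\|M_{i,3}\|_F^2\le\frac{Cb^2\|\Sigma\|_F^4}{n^4}.\]
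By Jensen's inequality, this handles $j=2,3$ in \eqref{eq: onestep}. By \eqref{eq: T45} and $\frac1n\sum_i\|X_i\|^j\le b^{j/2-1}$, the remaining terms have expectation at most
\[C\Big(\frac b{n^2}+\frac{b^{3/2}}{n^{5/2}}\Big)\|\Sigma\|_F^2+\frac{Cb^2}{n^3}\le\frac{Cb\|\Sigma\|_F^2}{n^2},\]
where we used $b/n\le1/d\le\|\Sigma\|_F^2$.

\emph{Second bound.} Now the responses are fixed and $T_2=0$. From \eqref{eq: w}, $H_i\le1$ and $q_6\ge1$ we get $\frac1n\sum_i\E_s\E_z|w_i|^j\le Cq_6$ for $j\le6$. Because $\frac1n\sum_ia_ia_i^\top=\Sigma^2$, the matrix with columns $a_i/\sqrt n$ has spectral norm $\|\Sigma\|$. Hence $\|\frac1n\sum_ia_i\otimes B_i\|_F^2\le\|\Sigma\|^2\frac1n\sum_i\|B_i\|_F^2$ for any matrices $B_i$, and \eqref{eq: M3} gives
\[\|T_3\|_F^2\le\frac{C\|\Sigma\|^2\|\Sigma\|_F^2}{n^3}\cdot\frac1n\sum_iw_i^6.\]
As before, the other terms in \eqref{eq: onestep} are at most $Cq_6\|\Sigma\|_F^2/n^2$. It remains to use $\|\Sigma\|_F\le\sqrt n\,\|\Sigma\|$.
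\end{proof}

To pass from one step to many, we combine the usual telescoping argument for perturbed Markov chains with a one-shot coupling \cite{oneshot,madras}. Two copies of the chain are brought close together by \eqref{eq: contr} and are merged in the last step by the following lemma.

\begin{lemma}\label{lem: smooth}
Let $u$ be a unit vector, $\xi\sim\cN(0,\Id)$ and $\zeta=\phi(u^\top\xi)\xi$, for either choice of $\phi$. For $\lambda\in\R$ and $x\in\R^d$, the laws of $\zeta$ and $\lambda\zeta+x$ have total variation distance at most $C\sqrt d\,\epsilon^{1/4}$, where $\epsilon=|\lambda-1|+\|x\|$.
\end{lemma}

\begin{proof}
We may assume $0<\epsilon\le1/4$. Write $x=x_1u+x_\perp$ with $x_\perp\perp u$. The variable $S=u^\top\zeta$ is distributed as $|Z|$ or $Z^2$. It has a decreasing density on $(0,\infty)$, and $\mathbb P(S\le t)\le\sqrt t$. A shift by $x_1$ therefore moves its law by $\mathbb P(S\le|x_1|)\le\sqrt\epsilon$ in total variation. Multiplication by $\lambda$ moves it by at most $C\epsilon$, due to \eqref{eq: dmr}. So the $u$-coordinates of the two vectors have distance at most $C\sqrt\epsilon$.

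Given that the $u$-coordinate equals $t\ge\sqrt\epsilon$, the components in $u^\perp$ are isotropic normal with means $0$ and $x_\perp$. Their variances are $1$ and $\lambda^2$ if $\phi=\sign$, and $t$ and $\lambda(t-x_1)$ otherwise. By \eqref{eq: dmr} and $\TV(\cN(y,\mathbb I),\cN(0,\mathbb I))\le\|y\|$, these conditional laws have distance at most $C\sqrt{d\epsilon}$. Finally, $\mathbb P(S<\sqrt\epsilon)\le\epsilon^{1/4}$.
\end{proof}

\begin{proposition}\label{prop: transfer}
Let $P$ be the kernel of FGD($\ell$) or aFGD($\ell$). Suppose that \eqref{eq: contr} holds with some $\rho\in(0,1]$, and let $\mu$ be the stationary law. Let $\Lambda$ be a probability measure and let $N\ge2$, $L>0$ satisfy, for all $i\in[n]$ and $t>0$,
\[\max\big(d,\beta^{-1},\|X_i\|,\|X_i\|^{-1}\big)\le N,\qquad\Lambda(|e_i|\le tL)\le Nt,\qquad\cW(\Lambda,\mu)\le NL.\]
Then, for all $k\ge C\rho^{-1}\log(N+\cW(\delta_{\theta_0},\mu)/L)$,
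\[\TV(\delta_{\theta_0}P^k,\Lambda)\le\frac{C\log N}{\rho}\TV(\Lambda P,\Lambda)+\frac1N .\]
Moreover, $\TV(\mu,\Lambda)\le\liminf_{k\to\infty}\TV(\delta_{\theta_0}P^k,\Lambda)$.
\end{proposition}

\begin{proof}
Fix an index $i$ and points $\theta,\theta'$ with $|e_i(\theta)|>tL$. The first update in \eqref{eq: alg} maps them to $\theta+\beta e_i(\theta)\|X_i\|\zeta$ and $\theta'+\beta e_i(\theta')\|X_i\|\zeta$. Lemma \ref{lem: smooth} applies with
\[\lambda=\frac{e_i(\theta')}{e_i(\theta)},\qquad x=\frac{\theta'-\theta}{\beta e_i(\theta)\|X_i\|},\qquad\epsilon\le\frac{2N^2\|\theta-\theta'\|}{tL}.\]
The other $\ell-1$ updates cannot increase the total variation distance. Take $t=1/(2N^2)$ and average over $i$ and over an optimal coupling of two laws $\nu,\nu'$. Since $\nu(|e_i|\le tL)\le\TV(\nu,\Lambda)+Nt$, we obtain
\[\TV(\nu P,\nu'P)\le\TV(\nu,\Lambda)+\frac1{2N}+CN^{3/2}\big(\cW(\nu,\nu')/L\big)^{1/4}.\]
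Choose $\nu=\Lambda P^{k_1}$ and $\nu'=\delta_{\theta_0}P^{k-1}$. Comparing both with $\mu$ and using \eqref{eq: contr},
\[\cW(\nu,\nu')\le e^{-\rho k_1/2}NL+e^{-\rho(k-1)/2}\,\cW(\delta_{\theta_0},\mu).\]
For $k_1=\lceil C\rho^{-1}\log N\rceil$ and $k$ as in the statement, with $C$ large, it follows that $\TV(\nu P,\nu'P)\le\TV(\nu,\Lambda)+1/N$. Telescoping gives $\TV(\Lambda P^j,\Lambda)\le j\TV(\Lambda P,\Lambda)$ for every $j$. Therefore
\[\TV(\nu'P,\Lambda)\le\TV(\nu'P,\nu P)+\TV(\nu P,\Lambda)\le(2k_1+1)\TV(\Lambda P,\Lambda)+\frac1N.\]
The last assertion holds because $\TV$ is lower semicontinuous under weak convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
We apply Proposition \ref{prop: transfer} with $\Lambda=\Pi$, $L=\sqrt R$ and $N=n\kappa/\underline b$. By the proof of Theorem \ref{thm: moments},
\[\frac1\rho\le\frac{n^2}{(n-2-bd)\lambda_{\min}(\Sigma)},\qquad\lambda_{\min}(\Sigma)\ge\frac1{\kappa d}.\]
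The first condition on $N$ is immediate. Given $s$, the residual $e_i$ is normal with variance $s^2H_i$, so
$\Pi(|e_i|\le tL)\le t\,\E[\chi]/\sqrt{H_i}\le tn/\|X_i\|\le Nt$.
Both $\Pi$ and $\mu$ have mean $\hat\theta$ and a covariance of trace at most $bR\tr((n\Sigma)^{-1})\le\kappa dR$. Thus $\cW(\Pi,\mu)\le2\sqrt{\kappa dR}\le NL$. Lastly, $\|\theta_0-\hat\theta\|^2\le\kappa Q(\theta_0)$ shows that $N+\cW(\delta_{\theta_0},\mu)/L\le3NQ(\theta_0)/R$. Hence
\[\TV(\mu,\Pi)\le\mathcal D\le\frac{Cn^2\log N}{(n-2-bd)\lambda_{\min}(\Sigma)}\TV(\Pi P,\Pi)+\frac1n.\]
Parts (i) and (ii) now follow from Proposition \ref{prop: one}, together with $\|\Sigma\|_F^2\le\|\Sigma\|$ and $n^{-1/2}\le\|\Sigma\|_F\le\sqrt d\,\|\Sigma\|$.

For part (iii), use the coordinate $t=n(\theta-\hat\theta)/\sqrt R$ and put $x_i=\sqrt{n/R}\,e_i(\hat\theta)$. Then $\sum_ix_i=0$ and $\sum_ix_i^2=n$, and under \eqref{eq: model} we have $\E_Y[x_i^3]=0$ and $\E_Y[x_i^4]=3(n-1)/(n+1)$. One step adds $\beta_\star|Z|(\sqrt n\,x_I-t)$ to $t$. This increment has mean $-\sqrt{2/\pi}\,\beta_\star t$ and second moment $\beta_\star^2(n+t^2)$. Fix a non-zero test function $f\ge0$ supported in $[-1/2,1/2]$, so that
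\[\E f^{(4)}(Z)=\E[(Z^4-6Z^2+3)f(Z)]>0.\]
Taylor's theorem for $|t|\le1$ and Markov's inequality for $|t|>1$ give $\sup_t|Pf(t)-f(t)|\le C/n$. As $\int(Pf-f)\,d\mu=0$, we get
\[\Big|\int(Pf-f)\,d\Pi\Big|\le\frac Cn\TV(\mu,\Pi).\]
Under $\Pi$, the law of $t=\sqrt n\,z/\chi$ does not depend on the responses and converges to $\cN(0,1)$, together with its moments. Expand $Pf-f$ to the fourth order. The first two terms cancel under $\Pi$ by \eqref{eq: div}, and the remainder has expectation $O(n^{-5/2})$. With $c=\sqrt{8/\pi}=\E|Z|^3=\lim_n n\beta_\star$, we obtain
\[n^2\,\E_Y\int(Pf-f)\,d\Pi\ \longrightarrow\ -\frac{c^4}2\E[Zf'''(Z)]+\frac{3c^4}8\E f^{(4)}(Z)=-\frac{c^4}8\E f^{(4)}(Z)\ne0 .\]
The last two displays prove (iii).
\end{proof}

\section{Analysis of Repeated Sampling}\label{app: rep}

\begin{proof}[Proof of Theorem \ref{thm: rep}]
Here $\lesssim$ hides constants that depend only on $K_0$. By taking $K$ large, we may assume that $n\ge2d$, that $\beta\ell^{3/2}\le1$, and that $\beta d$ is as small as needed.

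\emph{One block of updates.} Condition on the index $I=i$ and let $Z_r=X_i^\top\xi_r$. The $r$-th update multiplies the residual by $1-\beta Z_r\phi(Z_r)$. The block of $\ell$ updates is therefore $\theta\mapsto\theta+e_i(\theta)V$, with
\[V=\beta\sum_{r=1}^\ell p_{r-1}\phi(Z_r)\xi_r,\qquad p_r=\prod_{j\le r}\big(1-\beta Z_j\phi(Z_j)\big).\]
It follows that $\E V=aX_i$, where $a=1-(1-\beta c_\phi)^\ell$ and $|a-\beta\ell c_\phi|\le\beta^2\ell^2$.

Let $V_0=\beta\sum_r\phi(Z_r)\xi_r$. Given the $Z_r$, its component in $X_i^\perp$ is isotropic normal with variance $\beta^2\sum_r\phi(Z_r)^2$. Hence $\|V_0\|_{L^3}\lesssim\beta(\ell+\sqrt{\ell d})\lesssim\beta\sqrt{\ell d}$. Expanding the product gives $\|p_r-1\|_{L^3}\le(1+C\beta)^\ell-1\lesssim\beta\ell$. As $p_{r-1}$ is independent of $\xi_r$, we get $\|V-V_0\|_{L^3}\lesssim\beta^2\ell^2\sqrt d$. With $B_i=\Id+\omega X_iX_i^\top$ we have $\E[V_0V_0^\top]=\beta^2\ell B_i$ by \eqref{eq: omega}, and thus
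\begin{equation}\label{eq: V}
\|V\|_{L^3}\lesssim\beta\sqrt{\ell d},\qquad
\big\|\E[VV^\top]-\beta^2\ell B_i\big\|_F\lesssim\beta^3\ell^{5/2}d,\qquad\|B_i\|_F\le3\sqrt{\ell d}.
\end{equation}
The value of $\E\|V\|^2$ does not depend on $i$. The coupling from the proof of Theorem \ref{thm: moments} now gives $\E\|\delta'\|^2=\|\delta\|^2-(2a-\E\|V\|^2)\,\delta^\top\Sigma\delta$. For small $\beta d$, the bracket is at least $\beta\ell c_\phi$. So \eqref{eq: contr} holds with $1/\rho\lesssim nd/\ell$, and $\mu$ exists and is unique.

\emph{Residuals.} Let $\Lambda=\cN(\hat\theta,\hat\sigma^2\Gamma)$, $\theta=\hat\theta+\hat\sigma\Gamma^{1/2}z$ and $w_i=e_i(\theta)/\hat\sigma$. From now on, $L^p$ norms are taken jointly over the responses and $z$. Let $g$ be the projection of $\varepsilon=(\varepsilon_i)_{i\in[n]}$ onto the orthogonal complement of the column space of $\mathbf X$. Then
\[w=\sqrt{n-d}\;g/\|g\|-\mathbf X\Gamma^{1/2}z.\]
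The coordinates of the first term have fourth moment at most $3$, because $\|g\|$ is independent of $g/\|g\|$. Those of the second term have variance $\tau(H_i+\omega/n)\lesssim1$. Thus $\|w_i\|_{L^4}\lesssim1$. Moreover,
\[\|w-\varepsilon\|\le\big|\sqrt{n-d}-\|g\|\big|+\|\varepsilon-g\|+\|\mathbf X\Gamma^{1/2}z\|,\]
and the right-hand side has $L^4$ norm $\lesssim\sqrt d$, since $\tr(n\Sigma\Gamma)=\tau(d+\omega)$. Split $w_i^2-1=(\varepsilon_i^2-1)+(w_i^2-\varepsilon_i^2)$. Use independence for the first part and $\sum_i|w_i^2-\varepsilon_i^2|\le\|w-\varepsilon\|\|w+\varepsilon\|$ for the second. This gives
\begin{equation}\label{eq: fluct}
\bigg(\E\Big\|\frac1n\sum_i(w_i^2-1)B_i\Big\|_F^2\bigg)^{1/2}\lesssim\sqrt{\ell d}\,\sqrt{d/n}=d\sqrt{\ell/n}.
\end{equation}

\emph{One-step error.} A step maps $z$ to $z+w_IU$ with $U=\Gamma^{-1/2}V$, and $\|\Gamma^{-1}\|\lesssim n/d$. Apply Lemma \ref{lem: exp} (b) with $p=3$. By \eqref{eq: V}, the remainder has expectation $\lesssim(\ell/n)^{3/2}$. The first two terms are $\E\langle T_1,\nabla f\rangle+\frac12\E\langle T_2,\nabla^2f\rangle$, with
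\[T_1=-a\Sigma z,\qquad T_2=\Gamma^{-1/2}\Big(\frac1n\sum_iw_i^2\,\E[VV^\top\mid I=i]\Big)\Gamma^{-1/2}.\]
By Gaussian integration by parts, they cancel if $T_1,T_2$ are replaced by
\[T_1^0=-\beta\ell c_\phi\Sigma z,\qquad T_2^0=2\beta\ell c_\phi\Sigma=\Gamma^{-1/2}\Big(\frac{\beta^2\ell}n\sum_iB_i\Big)\Gamma^{-1/2}.\]
We have $\|T_1-T_1^0\|_{L^2}\lesssim(\ell/n)^2$. By \eqref{eq: V}, \eqref{eq: fluct} and $\ell^2\le n$,
\[\big(\E\|T_2-T_2^0\|_F^2\big)^{1/2}\lesssim\frac nd\Big(\frac{\ell^{5/2}d}{n^3}+\frac\ell{n^2}\,d\sqrt{\frac\ell n}\Big)\lesssim\Big(\frac\ell n\Big)^{3/2}.\]
Lemma \ref{lem: exp} (a) now yields $\E_Y[\TV(\Lambda P,\Lambda)]\lesssim(\ell/n)^{3/2}$.

\emph{Stationary law.} Let $L=\sqrt R$. Under $\Lambda$, the residual $e_i$ is normal with variance at least $\tau R/n^2$. Furthermore, $\cW(\Lambda,\Lambda P)^2\le n^{-1}\E\|V\|^2\int Q\,d\Lambda\lesssim R$, and \eqref{eq: contr} implies $\cW(\Lambda,\mu)\le2\cW(\Lambda,\Lambda P)/\rho\lesssim ndL$. Proposition \ref{prop: transfer} therefore applies with $N$ a sufficiently large multiple of $n^2$, and
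\[\E_Y[\TV(\mu,\Lambda)]\lesssim\frac{nd}\ell\Big(\frac\ell n\Big)^{3/2}\log n=d\sqrt{\ell/n}\,\log n.\]
This is the first claim. For the second, let $\Lambda_0=\cN(\hat\theta,\hat\sigma^2(n\Sigma)^{-1})$. Conditioning on $\chi$ in \eqref{eq: mix} and using \eqref{eq: dmr},
\[\TV(\Pi,\Lambda_0)\le\tfrac32\sqrt d\;\E\big|\chi^2/(n-d)-1\big|\lesssim\sqrt{d/n}.\]
By affine invariance, $\TV(\Lambda,\Lambda_0)=\TV(\cN(0,\tau(\Id+\omega\Sigma)),\cN(0,\Id))$. The triangle inequality completes the proof.
\end{proof}

\end{document}
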